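# Prior Near-ignorance Models with Free Scales on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

One of the near-ignorance models of Mangili and Benavoli is built from Gamma variables with free scale parameters. We ask what happens when the scales are freed in any other Normalized Infinitely Divisible model. For every Lévy measure of infinite mass, two tail indices $s$ and $\alpha$ force a minimum of imprecision, which amounts to moving up to $s$ counts, at most $\alpha$ from each category. For each pair of positive indices, we give a model that attains this bound. One of these models learns from data, gives lower probability zero to repeating the first observation, and gives upper probability one to a new category after a sample without ties.

For self-decomposable variables with a finite moment of some positive order, we obtain a complete classification. The worst-case imprecision, measured in counts, is bounded, or it grows linearly with the number of categories, or the model fails to learn. Gamma, stable and inverse-Gaussian variables represent the three cases. In the same class, any model that learns and is representation invariant has the lower and upper predictive probabilities of the Gamma model.

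**Keywords.** Prior near-ignorance, Normalized Infinitely Divisible distribution, self-decomposability, representation invariance.

## 1 Introduction

Consider $N\ge1$ independent observations of a variable with $m\ge2$ categories and unknown chances $P=(P_1,\dots,P_m)$. Let $n=(n_1,\dots,n_m)$ be the counts and $\hat m$ the number of observed categories. An *event* will be a nonempty proper subset $J$ of the categories, with chance $P_J$ and count $n_J$.

A near-ignorance model is a set of priors under which every event has lower probability 0 and upper probability 1. The best known is Walley's *Imprecise Dirichlet Model* (IDM) [1]. Two further properties will concern us.

*Learning/Convergence Principle (LCP):* for every $m$, the lower and upper posterior expectations of $P_J$ approach $n_J/N$ as $N\to\infty$.

*Representation Invariance Principle (RIP):* these expectations depend only on $n_J$ and $N$.

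Mangili and Benavoli [2, 3] looked for alternatives to IDM among the *Normalized Infinitely Divisible* (NID) distributions [4]. They obtained three models, N2dG, N1/2S and NIG, from Gamma, 1/2-stable and inverse-Gaussian variables. For the first two they give, respectively,

$$\underline E[P_i|n]=\frac{(n_i-s)^+}{N},\qquad \underline E[P_i|n]=\frac{(n_i-1/2)^+}{N}. \tag{1}$$

The three models treat scale differently. N2dG is IDM with a free scale for each category. In N1/2S the scales are implicitly free, since a rescaled stable variable is stable. In NIG the scale is fixed.

Our question is which NID models still learn once the scales are freed, and with how much imprecision. Free scales are a natural expression of ignorance. If the categories are recorded with unequal efficiencies $c_i$, the chances become proportional to $c_iP_i$. A model with free scales is the same for the recorded population as for the true one.

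Rescaling translates the log-odds, so the question has a precedent in location problems. Pericchi and Walley [5] showed that the tails decide whether a translation-invariant set of priors for a normal mean gives useful inferences. Related constructions are the bounded derivative model [6] and the exponential-family model of Benavoli and Zaffalon [7], which also yields the first formula in (1). Within the NID class, the only cases we know to have been treated are the two in (1).

Section 2 defines the models. Section 3 gives a bound valid for all of them, together with models that attain it. Section 4 classifies the self-decomposable models with a finite moment of positive order. Sections 5 and 6 show that one of the new models meets two desiderata that no model in [2] meets together.

## 2 NID class with free scales

Let $\nu$ be a measure on $(0,\infty)$ with infinite mass and $\int\min(1,x)\,\nu(dx)<\infty$. For $t>0$, let $Y(t)$ be the positive variable defined by

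$$E[e^{-uY(t)}]=e^{-t\psi(u)},\qquad \psi(u)=\int_0^\infty(1-e^{-ux})\,\nu(dx).$$

For independent $Y_i\sim Y(t_i)$, the *free-scale model* $\mathscr M_\nu$ is the set of distributions of

$$P_i=\frac{c_iY_i}{\sum_j c_jY_j},\qquad c_i>0,\quad t_i>0,\quad \sum_i t_i=1. \tag{2}$$

It is symmetric in the categories, and varying the $c_i$ shows that it is a near-ignorance model.

We associate two indices in $[0,\infty]$ with $\nu$:

$$s=\liminf_{u\to\infty}\frac{\psi(u)}{\log u},\qquad \alpha=\sup\Big\{p\ge0:\int_1^\infty x^p\,\nu(dx)<\infty\Big\}.$$

They control the two tails of $Y(t)$:

$$E[Y(t)^{-p}]<\infty\ \text{ if } 0<p<ts,\qquad E[Y(t)^{p}]<\infty\ \text{ if } 0<p<\alpha. \tag{3}$$

The first statement follows from $\Gamma(p)E[Y(t)^{-p}]=\int_0^\infty u^{p-1}e^{-t\psi(u)}du$. The second is [8, Th. 25.3].

### 2.1 Self-decomposable models

The model is *self-decomposable* if $\nu(dx)=k(x)\,dx/x$ with $k$ nonincreasing. In that case

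$$h(u):=u\psi'(u)=\int_0^\infty e^{-y}k(y/u)\,dy$$

increases to $k(0+)$, so that $s=k(0+)$.

**Example 1.** The choice $k(x)=se^{-x}$ gives N2dG, with indices $(s,\infty)$. The choice $k(x)=x^{-\gamma}$, $0<\gamma<1$, gives the normalized stable model, with indices $(\infty,\gamma)$. Inverse-Gaussian variables have $k(x)\propto x^{-1/2}e^{-x/2}$, with indices $(\infty,\infty)$. ■

## 3 The least imprecise models

In [2], the bounds of N2dG are read as a swing of $s$ counts between categories. We add a limit of $\alpha$ counts per category. For $a\in\mathbb R^m$, define

$$L_{s,\alpha}(a|n)=\frac1N\Big[\sum_i a_in_i-\max_\mu\sum_i\mu_i\big(a_i-\min_j a_j\big)\Big],$$

where the maximum is taken over

$$0\le\mu_i\le\min(n_i,\alpha),\qquad \sum_i\mu_i\le s. \tag{4}$$

Thus $\mu_i$ counts are moved from category $i$ to the least favourable category.

**Theorem 1.** *For every $\nu$, every sample and every $a\in\mathbb R^m$, the model $\mathscr M_\nu$ satisfies*

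$$\underline E[a\cdot P|n]\le L_{s,\alpha}(a|n). \tag{5}$$

*In particular, for every event $J$,*

$$\underline E[P_J|n]\le\frac1N\max\Big\{n_J-s,\ \sum_{i\in J}(n_i-\alpha)^+\Big\}. \qquad ■ \tag{6}$$

All proofs are in the Appendix. If $s=\alpha=\infty$, the right-hand side of (5) is $\min_j a_j$. Hence freeing the scales of NIG makes its predictions vacuous for every sample. The same holds for all the tempered stable choices $k(x)=x^{-\gamma}e^{-x}$, $0<\gamma<1$.

To show that (5) cannot be improved, define, for $0<s\le\infty$ and $0<\alpha<\infty$,

$$k_{s,\alpha}(x)=\begin{cases}\min\{s,\ x^{-\alpha}\},&\alpha\le1/2,\\[2pt] \min\{s,\ 2^{-\alpha-3}x^{-1/2}(1+\sqrt x)^{1-2\alpha}\},&\alpha>1/2.\end{cases} \tag{7}$$

This function is nonincreasing, and its indices are $(s,\alpha)$.

**Theorem 2.** *Equality holds in (5) and (6), for all $m$, all samples, and all $a$ and $J$, in each of the following cases:*

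1. *the model is self-decomposable and $s\le\alpha$;*
2. *$k=k_{s,\alpha}$.*

*Therefore the bound is attained for every $(s,\alpha)\in(0,\infty]^2$.* ■

The two formulae in (1) are the cases $(s,\infty)$ and $(\infty,1/2)$ of (6). So N2dG and N1/2S give the most precise posterior means possible for their indices. By case 1, the N2dG bounds are not special to Gamma variables: any nonincreasing $k$ with $k(0+)=s$ and a light enough tail produces them.

## 4 Classification of the self-decomposable models

We measure imprecision by the largest number of counts that an event can lose:

$$D_m=\sup_{n,J}\big(n_J-N\underline E[P_J|n]\big)=\sup_{n,J}\big(N\overline E[P_J|n]-n_J\big).$$

The suprema run over samples of all sizes on $m$ categories. We need two conditions familiar from the theory of regular variation [9, Ch. 2]:

**(A)** for some $C$, $\ k(x)\le C\,k(2x)$ for all $x>0$;

**(B)** for some $C$, $\ \int_0^xk(y)\,dy\le C\,x\,k(x)$ for all $0<x\le1$.

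Condition (A) excludes steep falls of $k$. Condition (B) prevents the small jumps from adding up to a nearly deterministic quantity.

**Theorem 3.** *Let $\mathscr M_\nu$ be self-decomposable with $\alpha>0$.*

1. *(Gamma type.) If $s<\infty$, then $\min\{s,(m-1)\alpha\}\le D_m\le s$.*
2. *(Stable type.) If $s=\infty$ and both (A) and (B) hold, there is a constant $C$, depending only on $k$, such that*
$$\Big|E[P_J|n]-\frac{n_J}N\Big|\le\frac{C\hat m}N \tag{8}$$
*for all $m$, all priors in the model, all samples and all events. Moreover, $(m-1)\alpha\le D_m\le Cm$.*
3. *(Inverse-Gaussian type.) If $s=\infty$ and (A) or (B) fails, then $\underline E[P_i|n]=0$ for every category $i$ and every sample with $\hat m\ge3$.*

*In particular, LCP holds exactly in the first two cases.* ■

Thus the bounded and linear behaviours found in [2] are the only ones compatible with learning in this class. No such model has $D_m$ of order $\log m$, $\sqrt m$ or $m^2$, and none learns at a rate slower than $1/N$. Every normalized stable model with $0<\gamma<1$ belongs to the second case.

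Finiteness of $s$ does not imply RIP, as (7) with $\alpha<s$ shows. However, RIP leaves only one family of predictive probabilities.

**Corollary 1.** *Let $\mathscr M_\nu$ be self-decomposable with $\alpha>0$. If it satisfies LCP and RIP, then $s<\infty$ and, for all samples and events,*

$$\underline E[P_J|n]=\frac{(n_J-s)^+}N,\qquad \overline E[P_J|n]=\min\Big(1,\frac{n_J+s}N\Big). \qquad ■$$

## 5 Examples of inferences

Two desiderata are discussed in [2, Sec. 7]. The lower probability that the second observation repeats the first should be 0. After $N$ distinct observations, the upper probability of a new category should be 1. Theorem 2 with $(s,\alpha)=(\infty,1)$ provides both.

**Corollary 2.** *For $k(x)=1/\big(16(x+\sqrt x)\big)$,*

$$\underline E[P_i|n]=\frac{(n_i-1)^+}N,\qquad \overline E[P_i|n]=\frac{n_i+\hat m_i}N,$$

*where $\hat m_i$ is the number of observed categories other than $i$. This model satisfies LCP and both desiderata.* ■

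Table 1 uses the sample of marbles in [2, Sec. 6]: 3 blue, 1 green, 2 yellow, 1 light red and 1 dark red. The possibility spaces are $\mathscr Z_1=\{$red, blue, green, yellow$\}$, $\mathscr Z_2=\{$red, other$\}$ and $\mathscr Z_3=\{$light red, dark red, other$\}$.

| $(s,\alpha)$ | $\mathscr Z_1$ | $\mathscr Z_2$ | $\mathscr Z_3$ | Repeat | New |
|---|---|---|---|---|---|
| $(1,\infty)$, N2dG | [1/8, 3/8] | [1/8, 3/8] | [1/8, 3/8] | 0 | $1/N$ |
| $(\infty,1/2)$, N1/2S | [3/16, 7/16] | [3/16, 5/16] | [1/8, 5/16] | 1/2 | 1/2 |
| $(1,1/2)$ | [3/16, 3/8] | [3/16, 5/16] | [1/8, 5/16] | 1/2 | $1/N$ |
| $(\infty,1)$ | [1/8, 5/8] | [1/8, 3/8] | [0, 3/8] | 0 | 1 |

Table 1: Probability intervals for red under four models of Theorem 2. The last two columns give the quantities in the two desiderata, the second for $N\ge2$.

## 6 Differences with earlier models

No NID model with a common scale can meet the first desideratum. If all the $c_i$ are equal, formulae (10) and (11) below give $E[P_1]=t_1$ and $E[P_1^2]\ge\kappa t_1$, with $\kappa=2\int_0^\infty e^{-\psi(u)}r_2(u)\,du/u>0$. The probability of a repetition is then at least $\kappa$.

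Mangili and Benavoli suggested that a stable law of index 1 might meet both desiderata. The positive stable law of that index is degenerate. A function $k$ equal to $1/(x\log^2x)$ near the origin does not help either, since it violates (B). Corollary 2 realizes their suggestion by using index 1 for the large jumps only, and index 1/2 for the small ones.

The lower probability $(n_i-1)^+/N$, and the upper probability $\hat m/N$ of a new category, also occur in the nonparametric predictive inference of Coolen and Augustin [10]. Here they result from applying Bayes' rule to a set of proper priors. The two models differ on other events.

## 7 Conclusions

Two tail indices give a sharp limit on the precision of an NID model with free scales. For self-decomposable models with $\alpha>0$, the three distributions considered in [2] represent the three possible behaviours, and learning together with RIP forces the predictive probabilities of N2dG. The classification does not cover $\alpha=0$ or non-monotone $k$, although Theorem 1 applies to both.

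## A Appendix: Proofs

### A.1 Posterior formulae

For a prior (2), put $Z(c)=E[\prod_iP_i^{n_i}]$ and $d_i=n_i-NE[P_i|n]$. Differentiation under the expectation gives

$$d_i=c_i\frac{\partial\log Z}{\partial c_i},\qquad\text{while}\quad d_i\le n_i,\quad \sum_id_i=0. \tag{9}$$

We use the usual auxiliary variable for normalized random measures [4, 11]. Set

$$q_l(t,u)=\frac1{l!}E\big[(uY(t))^le^{-uY(t)}\big],\qquad W(u)=\prod_iq_{n_i}(t_i,c_iu),$$

and let $\langle\cdot\rangle$ denote the average with weight $W(u)\,du/u$. We have $\Gamma(N)x^{-N}=\int_0^\infty u^{N-1}e^{-ux}du$ and $u\partial_uq_l=lq_l-(l+1)q_{l+1}$. These give

$$Z=\frac{\prod_in_i!}{\Gamma(N)}\int_0^\infty W(u)\frac{du}u,\qquad d_i=\big\langle u\partial_u\log q_{n_i}(t_i,c_iu)\big\rangle. \tag{10}$$

Since $\sum_lq_lz^l=e^{-t\psi(u(1-z))}$, we can write $q_l=e^{-t\psi(u)}B_l(t,u)$, where

$$\sum_{l\ge0}B_lz^l=\exp\Big(t\sum_{j\ge1}r_j(u)z^j\Big),\qquad r_j(u)=\frac1{j!}\int(ux)^je^{-ux}\nu(dx). \tag{11}$$

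Note that $r_1=h$ and that $r_j(u)/u^j$ is nonincreasing. For $l\ge1$, the ratio $B_l(t,u)/t$ decreases to $r_l(u)$ as $t\downarrow0$.

In the self-decomposable case, $r_j(u)=\frac1{j!}\int_0^\infty y^{j-1}e^{-y}k(y/u)\,dy$ is nondecreasing. Hence $B_l$ is nondecreasing in $u$, and $B_l/u^l$ is nonincreasing. Therefore

$$B_l(t,\lambda u)\le\max(1,\lambda^l)\,B_l(t,u),\qquad -ts\le u\partial_u\log q_l(t,u)\le l. \tag{12}$$

In particular $d_i\ge-st_i$, and so

$$\sum_id_i^+=\sum_id_i^-\le s. \tag{13}$$

### A.2 Proof of Theorem 1

We may assume that $a_m=\min_ja_j=0$. Since $NE[a\cdot P|n]=a\cdot n-a\cdot d$, we must show that the supremum of $a\cdot d$ over the priors is at least $a\cdot\mu$, for each $\mu$ satisfying (4).

We may take $\mu_m=0$. It suffices to treat $\theta\mu$ for each $0<\theta<1$. We may therefore also assume that each $\mu_i$ is zero or less than $\alpha$, and that $\sum_i\mu_i$ is zero or less than $s$.

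Fix $t$ with $t_m$ close enough to 1. By (3) and independence,

$$C:=E\Big[\prod_{i<m}(Y_i/Y_m)^{\mu_i}\Big]<\infty.$$

Take $c_i=e^{-za_i}$ with $z\ge0$. Since $P_i^{n_i}\le P_i^{\mu_i}\le(c_iY_i/Y_m)^{\mu_i}$, we have $Z\le Ce^{-z\,a\cdot\mu}$. By (9), the derivative of $\log Z$ with respect to $z$ is $-a\cdot d$. Letting $z\to\infty$ shows that $\sup_z a\cdot d\ge a\cdot\mu$.

### A.3 Proof of Theorem 2

It suffices to prove that $d_i\le\alpha$ for every prior. Indeed, $\mu_i=d_i^+$ then satisfies (4), by (9) and (13). When $\min_ja_j=0$ we have $a\cdot d\le a\cdot\mu$, which gives the reverse of (5).

In case 1, (13) gives $d_i\le s\le\alpha$.

In case 2, fix $t\le1$ and put $\Phi(u)=(\alpha+th(u))e^{-t\psi(u)}$. Since $\Phi=(\alpha-u\partial_u)e^{-t\psi}$,

$$\frac{(-u)^l}{l!}\Phi^{(l)}(u)=(\alpha-l)q_l+(l+1)q_{l+1}=\alpha q_l-u\partial_uq_l.$$

By (10), it is enough to show that $\Phi$ is completely monotone.

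The function $\log k$ is Lipschitz in $\log x$, and $\sigma(x)=-xk'(x)/k(x)$ lies in $[0,\alpha]$ almost everywhere. Denote Laplace transforms by a hat. Then $\psi'=\hat k$, $h=u\hat k$ and $h'=\widehat{\sigma k}$, so that

$$-\Phi'(u)=te^{-t\psi(u)}\,u\hat Q(u),\qquad Q(x)=\int_0^x(\alpha-\sigma(y))k(y)\,dy+t\,(k*k)(x).$$

If $Q$ is nondecreasing, then $u\hat Q(u)$ is the Laplace transform of a positive measure. In that case $-\Phi'$ is completely monotone, and so is the positive function $\Phi$. It remains to prove that $Q$ is nondecreasing.

Differentiating $(k*k)(x)=x\int_0^1k(xv)k(x(1-v))\,dv$ gives, almost everywhere,

$$x(k*k)'(x)=\int_0^x\big[1-\sigma(y)-\sigma(x-y)\big]k(y)k(x-y)\,dy. \tag{14}$$

If $\alpha\le1/2$, this is nonnegative and we are done.

If $\alpha>1/2$, then $\sigma(y)\le\frac12+(\alpha-\frac12)\frac{\sqrt x}{1+\sqrt x}$ for $y\le x$. Using (14) and $t\le1$,

$$xQ'(x)\ge\frac{\alpha-1/2}{1+\sqrt x}\Big[xk(x)-2\sqrt x\,(k*k)(x)\Big].$$

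Now $k(x/2)\le2^\alpha k(x)$ and $k(y)\le2^{-\alpha-3}y^{-1/2}$. Hence

$$(k*k)(x)\le2k(x/2)\int_0^{x/2}k(y)\,dy\le2^{-3/2}\sqrt x\,k(x),$$

and $Q'\ge0$.

### A.4 Proof of Theorem 3, cases 1 and 2

The lower bounds on $D_m$ follow from (6), with $|J|=m-1$ and large counts. The upper bound in case 1 is (13). It remains to prove (8), so assume $s=\infty$, (A) and (B).

We use the following classical facts about a driftless self-decomposable law on $(0,\infty)$ with $k(0+)=\infty$.

* Its density $f$, extended by zero, is smooth on $\mathbb R$ with bounded derivatives [8, Sec. 28].
* It is positive on $(0,\infty)$ and, in the case of $Y(t)$, satisfies [8, Sec. 51]
$$xf(x)=t\int_0^xk(y)f(x-y)\,dy. \tag{15}$$
* It has Yamazato's property [12], [8, Sec. 53]: for some $x_0>0$, $f$ is nondecreasing and log-concave on $(0,x_0]$, and nonincreasing on $[x_0,\infty)$.

The last property is proved in [8] for step functions $k$. It passes to increasing limits of these, because the densities then converge uniformly by Fourier inversion.

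**Lemma 1.** *Let $f$ be the density of $Y(t)$, and put $g(x)=xf(x)$ and $M(x)=\max\{1,xf'(x)/f(x)\}$. There are constants $C_1,C_2\ge2$ such that, for all $t\in(0,1]$ and $x>0$,*

$$M(x/2)\le C_1M(x),\qquad g(x/2)\le C_2\,e^{-M(x)/2}g(x). \qquad ■ \tag{16}$$

*Proof.* Let $K(x)=\int_0^xk$, and let $C_A\ge1$ be the constant in (A). The ratio $K(x)/x$ decreases to 0, so we can fix $b$ with $K(b)/b\le1/(4C_A)$. At the mode, (15) gives $x_0\le K(x_0)$, and hence $x_0<b$. By (A), $k$ is everywhere positive. Thus (B) gives a constant $C_0\ge1$ with

$$K(y)\le C_0\,y\,k(y)\qquad(0<y\le b). \tag{17}$$

*First inequality.* For $x\le x_0$, put $v=f'(x)/f(x)$ and $\ell(x)=x/M(x)=\min(x,1/v)$. By log-concavity, $\ell$ is nondecreasing and

$$f(x-y)\le f(x)e^{-vy}\qquad(y\ge0). \tag{18}$$

Inserting this in (15) gives $x\le t\int_0^xk(y)e^{-vy}dy\le2tK(\ell(x))$.

Next, differentiate (15). Since $f'\ge0$ to the left of $x_0$,

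$$f(x)+xf'(x)=t\int_0^xk(y)f'(x-y)\,dy\ge tk(\ell)\big[f(x)-f(x-\ell)\big]\ge\tfrac12tk(\ell)f(x),$$

where $\ell=\ell(x)$. The left-hand side is at most $2M(x)f(x)$, so $t\ell k(\ell)\le4x$. With (17), we obtain

$$x/2\le tK(\ell(x))\le4C_0x.$$

For $x/2\le x'\le x\le x_0$, it follows that $K(\ell(x))/K(\ell(x'))\le16C_0$. By (17), this ratio is at least $(\ell(x)/\ell(x'))^{1/C_0}$. Therefore

$$M(x')\le C_1M(x),\qquad C_1=(16C_0)^{C_0}.$$

Since $M=1$ on $[x_0,\infty)$, this holds for all $x>0$ and $x'\in[x/2,x]$. In particular, $M\le C_1^2$ on $[x_0/4,\infty)$.

*Second inequality.* For $x\le x_0$, it follows from (18) with $y=x/2$, because $M(x)\le1+xv$.

For $x>x_0$, we need $g(x/2)\le Cg(x)$. Let $F$ be the distribution function of $Y(t)$, and put

$$R(x)=\frac{g(x)}{t\,k(x)F(x)}.$$

By (15), $R\ge1$. We show that $R$ is bounded on $[x_0/2,\infty)$, uniformly in $t$.

If $x_0/2\le x\le b$, the bound on $M$ gives $f\ge2^{-C_1^2}f(x)$ on $[x/2,x]$. Integrating (15) and using (17),

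$$\tfrac38\,2^{-C_1^2}x^2f(x)\le\int_0^xyf(y)\,dy\le tK(x)F(x)\le C_0\,t\,x\,k(x)F(x).$$

Thus $R(x)\le C_3:=\frac83\,2^{C_1^2}C_0$.

If $x>b$, splitting (15) at $x/2$ gives $g(x)\le tk(x/2)F(x)+K(x)\sup_{[x/2,x]}f$. Hence

$$R(x)\le C_A+2C_A\frac{K(x)}x\sup_{[x/2,x]}R\le C_A+\tfrac12\sup_{[x/2,x]}R.$$

As $R$ is locally bounded, we conclude that $R\le C_4:=\max(C_3,2C_A)$ on $[x_0/2,\infty)$. Finally, for $x>x_0$,

$$g(x/2)\le C_4\,t\,k(x/2)F(x/2)\le C_4C_A\,g(x).$$

This proves the lemma.

*Proof of (8).* Write $g_i,M_i$ for the functions of Lemma 1 with $t=t_i$. For the observed categories, take independent variables $G_i\sim Ga(n_i,1)$. Then

$$q_{n_i}(t_i,c_iu)=\frac1{n_i}E\Big[g_i\Big(\frac{G_i}{c_iu}\Big)\Big]. \tag{19}$$

Given the $G_i$, define

$$w(u)=\prod_{n_i>0}g_i\Big(\frac{G_i}{c_iu}\Big)\prod_{n_i=0}e^{-t_i\psi(c_iu)},\qquad H(u)=\sum_{n_i>0}M_i\Big(\frac{G_i}{c_iu}\Big)+\sum_{n_i=0}t_ih(c_iu).$$

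We may differentiate (19) under the expectation, since the densities and their derivatives are bounded. As $xg_i'(x)\le2M_i(x)g_i(x)$, formula (10) yields

$$\sum_id_i^-\le2\,\frac{E\int_0^\infty Hw\,du/u}{E\int_0^\infty w\,du/u}. \tag{20}$$

We have $h(2u)\le2h(u)$ and $\psi(2u)-\psi(u)\ge h(u)\log2$. Together with Lemma 1, these give

$$H(2u)\le C_1H(u),\qquad w(2u)\le C_2^{\hat m}e^{-H(u)/2}w(u).$$

Put $H_0=2\log(2C_1C_2^{\hat m})$ and $I(U)=\int_0^UHw\,du/u$. This integral is almost surely finite, because $H$ is bounded on $(0,U]$. Substitute $2u$ for $u$, and split according to whether $H(u)\le H_0$:

$$I(U)\le C_1\int_0^{U/2}H(u)\,w(2u)\frac{du}u\le C_1H_0\int_0^\infty w\frac{du}u+\frac12I(U).$$

Letting $U\to\infty$ and using (20), we obtain $\sum_id_i^+=\sum_id_i^-\le4C_1H_0\le C\hat m$. This is (8).

### A.5 Proof of Theorem 3, case 3

An unobserved category has lower probability zero by (6). We may therefore take $i=1$ and $n_1,n_2,n_3\ge1$.

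Below we always have $c_3=1$ and $t_3\ge1/m$. Hence

$$q_{n_3}(t_3,u)\le V_0(u):=\min\{\psi(u),\ e^{-\psi(u)/m}B_{n_3}(1,u)\}.$$

Since $\alpha>0$, there is $p>0$ with $V_0(u)=O(u^p)$ as $u\to0$. Since $s=\infty$, (12) shows that $V_0$ decreases faster than every power as $u\to\infty$. These bounds, together with $q_l\le1$, justify each use of dominated convergence below.

*Suppose that (A) fails.* Put $l=n_1$ and

$$\rho(u)=\frac{(l+1)r_{l+1}(u)}{r_l(u)}=l-\frac{ur_l'(u)}{r_l(u)}=\frac{\int_0^\infty y^le^{-y}k(y/u)\,dy}{\int_0^\infty y^{l-1}e^{-y}k(y/u)\,dy}.$$

Then $0<\rho\le l$. Moreover, $\rho(u)/u$ is nonincreasing, since it is the mean of the density proportional to $x^{l-1}e^{-ux}k(x)$.

For each $\varepsilon>0$ there is $x$ with $k(2x)<\varepsilon k(x)$. For any $\theta>0$, splitting the numerator at $y=2\theta$ gives

$$\rho(\theta/x)\le2\theta+\frac{\varepsilon\,l!}{\int_0^\theta y^{l-1}e^{-y}dy}.$$

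So there is a sequence $u_j$ with $\rho(u_j)\to0$. Along the sequence $c=u_j/\sqrt{\rho(u_j)}$, the monotonicity of $\rho(u)/u$ gives $\rho(cu)\to0$, locally uniformly in $u>0$. Consequently $r_l(cu)/r_l(c)\to u^l$, and this ratio is at most $\max(1,u^l)$.

Take $c_1=c$. For the other categories take scale 1 and weight $(1-t_1)/(m-1)$. Let $V(u)=\prod_{i\ge2}q_{n_i}(1/(m-1),u)$. As $t_1\to0$, (10) and (11) give

$$NE[P_1|n]\to\frac{\int\rho(cu)\,r_l(cu)V(u)\,du/u}{\int r_l(cu)V(u)\,du/u}.$$

Divide both integrals by $r_l(c)$. Along our sequence, the numerator tends to 0 and the denominator tends to $\int u^lV\,du/u>0$. Hence $\underline E[P_1|n]=0$.

*Suppose that (A) holds and (B) fails.* Then $k>0$, and $\varepsilon:=(xk(x)/K(x))^{1/2}$ tends to 0 along some sequence $x\to0$. Put

$$c=\frac\varepsilon x,\qquad \theta=\frac1{cK(x)}=\frac\varepsilon{k(x)}\to0.$$

Consider

$$\theta r_j(cu)=\frac u{j!\,K(x)}\int_0^\infty(cuy)^{j-1}e^{-cuy}k(y)\,dy.$$

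The range $y>x$ contributes at most $\theta k(x)=\varepsilon$. On the range $y\le x$ we have $cuy\le\varepsilon u$. Therefore

$$\theta h(cu)\le u+\varepsilon,\qquad \theta h(cu)\to u,\qquad \theta r_j(cu)\to0\quad(j\ge2).$$

We also have $\psi(cu)-\psi(c)=\int_1^uh(cv)\,dv/v$. By (11), for each $l$,

$$e^{\theta\psi(c)}q_l(\theta,cu)\to e^{1-u}\frac{u^l}{l!}.$$

By (12), the left-hand side is at most a constant times $\max(u^{-\varepsilon},u^l)$.

Fix $\eta>0$, and take $t_1=t_2=\theta$, $c_1=\eta c$ and $c_2=c$. For the other categories take scale 1 and weight $(1-2\theta)/(m-2)$. Let $V(u)=\prod_{i\ge3}q_{n_i}(1/(m-2),u)$. By (10) and dominated convergence,

$$\frac{E[P_1|n]}{E[P_2|n]}\to\frac{\int(\eta u)^{n_1+1}u^{n_2}e^{-(1+\eta)u}V(u)\,du/u}{\int(\eta u)^{n_1}u^{n_2+1}e^{-(1+\eta)u}V(u)\,du/u}=\eta.$$

Thus $\underline E[P_1|n]\le\eta$ for every $\eta>0$.

### A.6 Proof of Corollary 1

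LCP excludes case 3 of Theorem 3. RIP gives $D_m=D_2$ for all $m$, which excludes case 2. Hence $s<\infty$.

By RIP, it suffices to treat two categories. By (6), (9) and (13), we need only show that $\sup d_1=\min(s,n_1)$ when $n_1\ge1$. Suppose instead that $d_1\le\lambda<\min(s,n_1)$ for all priors.

Choose an integer $l\ge n_1$ with $l\min(1,\alpha)\ge s$, and mark with a tilde the quantities for the counts $(l,n_2)$. Take $c_2=1$ and $c_1=c$. Since $E[P_1|n]\ge\delta:=(n_1-\lambda)/N$, Jensen's inequality gives $\delta^{l-n_1}Z\le\tilde Z\le Z$. By (9), for all priors and all $\Lambda\ge1$,

$$\tilde Z(\Lambda c)\le\delta^{n_1-l}\Lambda^\lambda\,\tilde Z(c). \tag{21}$$

Now refine the first category into $l$ categories, each observed once. Then (6), (13) and RIP show that $\sup\tilde d_1=s$. By (9), (10) and (12),

$$s-\tilde d_1=\big\langle s+u\partial_u\log q_{n_2}(t_2,u)\big\rangle$$

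is the average, with weight $\tilde W(u)\,du/u$, of a nonnegative function that does not depend on $c$.

By (12), multiplying $c$ by a number in $[1,\Lambda]$ multiplies this weight by a factor in $[\Lambda^{-s},\Lambda^l]$. It therefore multiplies $s-\tilde d_1$ by at most $\Lambda^{s+l}$. Along a sequence of priors with $\tilde d_1\to s$, formula (9) then gives $\tilde Z(\Lambda c)/\tilde Z(c)\to\Lambda^s$. For large $\Lambda$, this contradicts (21).
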